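\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\sr}{\mathrm{SR}_\lambda}
\newcommand{\sel}{\mathrm{Select}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-Optimal Sample Complexity of Convex Shortfall Risk Optimization\\ Without Smoothness of the Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Utility-based shortfall risk (UBSR) is the root of an expectation, and natural estimates of its gradient are biased. We study how many samples are needed to minimize UBSR to accuracy $\epsilon$ when the risk is convex in the decision parameter, but the sample paths need not be. Hegde, Menon, Prashanth and Jagannathan obtained $\widetilde O(\epsilon^{-4})$ for a smooth loss function and a scalar parameter. Later improvements rely on accurate gradient estimates, which need not exist for non-smooth losses such as those defining expectiles. We prove that, for smooth sample paths, the dimension-free sample complexity is $\widetilde\Theta(\epsilon^{-2})$ with no smoothness condition on the loss and no density condition on the distribution. The algorithm attaining this bound takes exponential time. We also give an efficient scheme with one sample per gradient step. It needs $O(\epsilon^{-2})$ samples for smooth losses, with no logarithmic factor, and $\widetilde O(\epsilon^{-3})$ samples for non-smooth losses with weakly convex paths.
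\end{abstract}

\section{Introduction}
A decision maker who cares about large losses needs an objective other than the mean. Convex risk measures \cite{fs} provide such objectives, and utility-based shortfall risk (UBSR) is a prominent family among them. A loss function expresses the attitude to risk. The exponential loss gives the entropic risk, and losses with two linear pieces give the expectiles, which are both coherent and elicitable \cite{bb}.

Hegde et al.\ \cite{hegde} gave non-asymptotic guarantees for minimizing the UBSR $h(\theta)$ of a parameterized position. Their algorithm estimates $h(\theta)$ from one batch of samples and substitutes the result into a formula for the derivative, evaluated on a second batch. For a twice differentiable loss, a scalar parameter and a convex $h$, it reaches accuracy $\epsilon$ with $\widetilde O(\epsilon^{-4})$ samples \cite[Theorem 6]{hegde}. Smoothness is essential to this approach. If the loss has a kink, an arbitrarily small error in the risk estimate can change the derivative estimate by a constant.

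In this paper, we show that this difficulty costs at most logarithmic factors in the number of samples. For convex $h$ and smooth sample paths, we obtain an expected optimization error of $O(\log^2 N/\sqrt N)$ from $N$ samples (Theorem \ref{thm:main}). The constant depends neither on the dimension nor on the curvature of the loss. A lower bound of order $1/\sqrt N$ holds for each fixed loss (Theorem \ref{thm:lower}). The upper bound comes from a procedure that builds a long list of candidate solutions and repeatedly halves the logarithm of its length. This procedure is not computationally efficient.

We complement it with an efficient stochastic gradient scheme (Theorem \ref{thm:sg}). In its gradient steps, the risk estimate is replaced by a level that falls at a prescribed speed. Under the conditions of \cite{hegde}, and in any dimension, it attains the optimal $O(\epsilon^{-2})$ sample complexity, both in expectation and with high probability. For non-smooth losses and weakly convex paths it needs $\widetilde O(\epsilon^{-3})$ samples.

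\textit{Related work.} UBSR estimation was studied through stochastic approximation in \cite{dw} and through sample averages in \cite{hz,pb}. Gupte et al.\ \cite{gupte} extend the batch gradient method of \cite{hegde} to vector parameters and unbounded positions. The strongest earlier guarantees we know of for our problem come from multilevel Monte Carlo gradient methods \cite{hch}, which are applied to shortfall risk in \cite{hwch}. Given an $m$-sample gradient estimator with mean-squared error $O(1/m)$, such methods need $\widetilde O(\epsilon^{-2})$ samples for a convex objective. For expectiles, an estimator with this error is obtained in \cite{patel}, in a reinforcement learning setting, by assuming a bounded density. If every sample path is convex, then UBSR minimization is a convex program with an expectation constraint, and the methods of \cite{lz,lin} apply; see also the bisection method in \cite{rp}. Neither \cite{hegde} nor this paper assumes convex paths. Section \ref{sec:compare} continues the comparison and credits the techniques that we borrow.

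Section \ref{sec:ubsr} recalls UBSR, and Section \ref{sec:pb} states the problem. Section \ref{sec:est} records an estimation bound, and Section \ref{sec:opt} presents the algorithms and main results. The proofs are in Sections \ref{sec:pf-est} and \ref{sec:pf-opt}, and Section \ref{sec:end} lists open questions.

\section{Utility-based shortfall risk}\label{sec:ubsr}
Let $\ell:\R\to\R$ be convex and non-decreasing, with right derivative $\ell'$. Fix $\lambda$ in the interior of its range. The UBSR of a bounded position $X$ is
\[
\sr(X)=\inf\{t\in\R:\ \E[\ell(-X-t)]\le\lambda\}.
\]
This functional is convex, monotone and cash invariant \cite{fs}. The following example shows that its derivative cannot be estimated reliably when $\ell$ has a kink.

\begin{example}\label{ex:kink}
Take the expectile loss $\ell(x)=x+\max(x,0)$ and $\lambda=0$. For small $|v|$, let $-X(\theta)$ equal $\theta$, $1$ and $-2$ with probabilities $\frac13$, $\frac13+v$ and $\frac13-v$. Near $\theta=0$, the risk $h(\theta)$ is the solution $t$ of
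\[
\tfrac13\ell(\theta-t)+4v-(1+v)t=0 .
\]
Hence $h'(0)=1/(4+3v)$ for $v>0$, and $h'(0)=2/(5+3v)$ for $v<0$. For a fixed sample size, the two cases become indistinguishable as $v\to0$. So no estimator of $h'(0)$ has a worst-case error that vanishes as the sample size grows.
\end{example}

\section{Problem formulation}\label{sec:pb}
Let $\Theta\subset\R^d$ be compact and convex, with Euclidean diameter at most $D$, and let $\Pi$ be the projection onto $\Theta$. Write $-X(\theta)=\xi(\theta,Z)$, where $\xi$ is measurable and the scenario $Z$ has an unknown distribution. We call $\xi(\cdot,z)$ a sample path. Define
\[
g(\theta,t)=\E[\ell(\xi(\theta,Z)-t)]-\lambda,\qquad h(\theta)=\sr(X(\theta)).
\]

\begin{assumption}\label{a:path}
Every sample path is differentiable, with $\|\nabla\xi(\theta,z)\|\le M$ on $\Theta$.
\end{assumption}

\begin{assumption}\label{a:slope}
There are $t_l<t_u$ with $g(\theta,t_l)>0>g(\theta,t_u)$ for all $\theta\in\Theta$. For $(\theta,t)\in\Theta\times[t_l,t_u]$, all values $\xi(\theta,z)-t$ lie in one interval of length $B$ on which $\ell'\le L$, and $\E[\ell'(\xi(\theta,Z)-t)]\ge\mu>0$.
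\end{assumption}

\begin{assumption}\label{a:convex}
The function $h$ is convex on $\Theta$.
\end{assumption}

These are vector versions of conditions in \cite[Theorem 6]{hegde}, with the slope bounds imposed at the argument $\xi-t$, as they are used in the proofs there. Assumption \ref{a:slope} holds for every strictly increasing convex loss when $\xi$ is bounded. The constants are known to the algorithms. We write $\kappa=L/\mu\ge1$ and $S=LMD$.

By Assumption \ref{a:slope}, $h(\theta)$ is the root of $g(\theta,\cdot)$ in $[t_l,t_u]$, and
\begin{equation}\label{eq:slope}
\mu(t'-t)\le g(\theta,t)-g(\theta,t')\le L(t'-t)\qquad\text{for } t_l\le t\le t'\le t_u .
\end{equation}
For $t$ in this range, $g(\cdot,t)$ is $LM$-Lipschitz. Monotonicity and cash invariance make $h$ an $M$-Lipschitz function. Let $\theta^*$ minimize $h$ and put $h^*=h(\theta^*)$, so that $h-h^*\le MD$ on $\Theta$. Note that $g(\cdot,t)$ need not be convex: Assumption \ref{a:convex} only concerns the set $\{g\le 0\}$.

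\emph{UBSR optimization problem:} Using i.i.d.\ copies of $Z$, find $\hat\theta\in\Theta$ with $\E[h(\hat\theta)]-h^*\le\epsilon$. The sample complexity is the number of copies drawn.

\section{UBSR estimation}\label{sec:est}
We need risk estimates only to initialize a recursion and to choose among candidates. Given $m$ samples, let $\hat h_m(\theta)$ be the smallest $t\in[t_l,t_u]$ with $\frac1m\sum_{i=1}^m\ell(\xi(\theta,Z_i)-t)\le\lambda$, or $t_u$ if there is none. For a finite list $\cL\subset\Theta$, let $\sel(\cL,m)$ return a minimizer of $\hat h_m$ over $\cL$, computed from fresh samples. The points may share one batch or use separate batches. Bounds of the following type are standard; see \cite{pb,gupte}.

\begin{lemma}\label{lem:est}
Suppose Assumption \ref{a:slope} holds, and let $\cE=\max_{\theta\in\cL}|\hat h_m(\theta)-h(\theta)|$. Then $h(\sel(\cL,m))\le\min_{\cL}h+2\cE$, and for all $r>0$,
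\[
\mathbb P(\cE>r)\le2|\cL|\exp\Big(-\frac{2mr^2}{\kappa^2B^2}\Big),\qquad
\E[\cE^2]\le\frac{\kappa^2B^2\log(2e|\cL|)}{2m}.
\]
\end{lemma}
\begin{proof} See Section \ref{sec:pf-est}. \end{proof}

\section{UBSR optimization}\label{sec:opt}

\subsection{A substitute for the UBSR derivative}
The vector
\[
A(\theta,t)=\E[\ell'(\xi(\theta,Z)-t)\nabla\xi(\theta,Z)]
\]
has an unbiased one-sample estimate. Its negative points towards $\theta^*$ when $t$ lies in a thin layer below $h(\theta)$. We quantify the thickness of this layer through a function $Q\ge1$, under either of two conditions.
\begin{itemize}
\item[(a)] For each $\theta$, the map $t\mapsto\E[\ell'(\xi(\theta,Z)-t)]$ is $L_2$-Lipschitz on $[t_l,t_u]$. In this case, set $Q(\Delta)=1+2L_2MD/\mu$.
\item[(b)] For each $z$, the function $\xi(\cdot,z)+\frac\rho2\|\cdot\|^2$ is convex. In this case, set $Q(\Delta)=1+8\rho D^2/\Delta$.
\end{itemize}
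Condition (a) holds if $|\ell''|\le L_2$, as in \cite{hegde}. It also holds for any loss, with $L_2=Lp_{\max}$, if each $\xi(\theta,Z)$ has a density bounded by $p_{\max}$. Condition (b), weak convexity, places no restriction on the loss.

\begin{lemma}\label{lem:layer}
Under Assumptions \ref{a:path}--\ref{a:convex}, every $\theta\in\Theta$ satisfies
\begin{equation}\label{eq:exact}
\ip{A(\theta,h(\theta))}{\theta-\theta^*}\ge\mu\,(h(\theta)-h^*).
\end{equation}
Suppose also that (a) or (b) holds. If $\Delta>0$, $t\ge h^*+\Delta$ and $0\le h(\theta)-t\le\Delta/Q(\Delta)$, then
\[
\ip{A(\theta,t)}{\theta-\theta^*}\ge\mu\Delta/2 .
\]
\end{lemma}
\begin{proof} See Section \ref{sec:pf-layer}. \end{proof}

\subsection{Non-asymptotic bounds for a single-sample scheme}
We use the layer in Lemma \ref{lem:layer} as a moving barrier. The level $t$ starts above the risk of the iterate and falls slowly. The risk cannot rise far above $t$ without crossing the layer, and in the layer the updates push it back. The algorithm never needs to know when the iterate is in the layer.

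Given $\Delta\in(0,MD]$ and $\Lambda>0$, set
\begin{equation}\label{eq:par}
\nu=\frac{\mu\Delta}{8},\qquad \gamma=\frac{2\nu}{L^2M^2},\qquad
n=\Big\lceil\frac{\kappa(\Lambda+3)Q(\Delta)S^2}{\nu^2}\Big\rceil,\qquad \tau=\frac{8\kappa}{n}.
\end{equation}
Starting from $x_0=w_0\in\Theta$ and a level $t_0$, and with a fresh sample $Z_k$ at each step, iterate
\begin{equation}\label{eq:rec}
\begin{aligned}
x_{k+1}&=x_k+\tau(w_k-x_k), & y_k&\sim\text{uniform on the segment }[x_k,x_{k+1}],\\
G_k&=\ell'(\xi(y_k,Z_k)-t_k)\nabla\xi(y_k,Z_k),\quad & w_{k+1}&=\Pi(w_k-\gamma G_k),\qquad t_{k+1}=t_k-\Delta/n.
\end{aligned}
\end{equation}

\begin{algo}[Falling level]\label{alg:sg}
The inputs are $\theta_0\in\Theta$, $\epsilon$ and $\delta$. Let $J=\lceil\log_2(3MD/\epsilon)\rceil$. For $j=1,\dots,J$:
\begin{enumerate}
\item Set $\Delta_j=2^{-j}MD/5$, $\delta_j=16^{j-J-1}\delta$ and $m_j=\lceil\kappa^2B^2\log(52/\delta_j)/(2\Delta_j^2)\rceil$.
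\item Set $x_0=w_0=\theta_{j-1}$ and $t_0=\min\{t_u,\hat h_{m_j}(x_0)+\Delta_j\}$.
\item Run \eqref{eq:rec} for $11n$ steps, with $\Delta=\Delta_j$ and $\Lambda=2\log(144\kappa Q(\Delta_j)/\delta_j)$ in \eqref{eq:par}.
\item Set $\theta_j=\sel(\{x_0,x_n,\dots,x_{11n}\},m_j)$, using separate batches.
\end{enumerate}
Output $\theta_J$.
\end{algo}

\begin{theorem}\label{thm:sg}
Suppose Assumptions \ref{a:path}--\ref{a:convex} and one of (a), (b) hold. Let $\epsilon\in(0,MD]$ and $\delta\in(0,1/2]$. Then Algorithm \ref{alg:sg} satisfies
\[
\E[h(\theta_J)]-h^*\le\epsilon\qquad\text{and}\qquad\mathbb P(h(\theta_J)-h^*>\epsilon)\le\delta .
\]
For an absolute constant $C$, the number of samples is at most
\[
\frac{C}{\epsilon^2}\Big(\kappa^3M^2D^2\,Q(\epsilon)\log\frac{\kappa Q(\epsilon)}{\delta}+\kappa^2B^2\log\frac1\delta\Big).
\]
For fixed $\delta$, this is $O(\epsilon^{-2})$ under (a) and $O(\epsilon^{-3}\log(1/\epsilon))$ under (b).
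\end{theorem}
\begin{proof} See Section \ref{sec:pf-sg}. \end{proof}

\begin{remark}
Algorithm \ref{alg:sg} uses the same access to the data as \cite{hegde}. Each sample reveals $\xi$ and $\nabla\xi$ at a single parameter value.
\end{remark}

\subsection{Non-asymptotic bounds for a general loss}\label{sec:general}
From here on, a stored scenario may be evaluated at many parameter values, as in sample average approximation. Imagine a guide who knows $h$ and answers a few questions during a run. We can dispense with the guide by trying all possible answers and selecting from the resulting list. The simplest use of this idea needs no further assumptions.

\begin{proposition}\label{prop:none}
Under Assumptions \ref{a:path}--\ref{a:convex}, for each $n\ge1$ there is an algorithm that draws $n+n^2$ samples and satisfies $\E[h(\hat\theta)]-h^*\le\kappa(MD+3B)/\sqrt n$.
\end{proposition}
\begin{proof} See Section \ref{sec:pf-none}. \end{proof}

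The selection step dominates this $O(\epsilon^{-4})$ bound, because its cost grows with the logarithm of the list length. We therefore shorten the list before selecting from it. We treat a list of length $n^{O(K)}$ as a set of experts in a new guided run. Exponential weights has regret of order $\sqrt{Kn\log n}$ times the range of the losses. For smooth paths, $K$ hints from the guide reduce this range to order $K^{-1/2}$, up to logarithms. The dependence on $K$ cancels, so we can halve $K$ repeatedly at little cost.

\paragraph{A round.} Fix an integer $p\ge1$ and a starting point $\theta\in\Theta$, and put $n=4^p$ and $H=4\kappa p$. A round has a budget $K$, which is a power of two in $[H,\sqrt n]$, and a step size $\tau=H/K$. It draws fresh samples $Z_1,\dots,Z_n$, split into $K$ consecutive blocks of equal length, and independent uniform seeds $U_1,\dots,U_K$. A \emph{transcript} consists of
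\begin{itemize}
\item levels $t_1,\dots,t_K$ from the uniform grid of $n^2+1$ points on $[t_l,t_u]$;
\item bits $b_1,\dots,b_K\in\{0,1\}$;
\item flags $\sigma_1,\dots,\sigma_n\in\{-1,0,1\}$, at most $K$ of which are nonzero.
\end{itemize}
Since $n\ge H^2\ge16$, there are at most $[2(n^2+1)(2n+1)]^K\le n^{4K}$ transcripts.

For each transcript we perform the following run, always with the same samples and seeds. Set $x_1=\theta$. Before it sees the sample $Z_j$ in block $i$, an online learner holds a distribution $\pi_j$ on $\Theta$. It then receives the loss function
\begin{equation}\label{eq:f}
f_j(u)=\frac{\ell\big(\xi(x_i+\tau(u-x_i),Z_j)-t_i\big)-\lambda}{\tau},\qquad u\in\Theta .
\end{equation}
At the end of block $i$, we use $U_i$ to draw $u_i$ from the average of the $\pi_j$ in that block, and set
\[
x_{i+1}=x_i+b_i\tau(u_i-x_i).
\]
The round returns the list of endpoints $x_{K+1}$ over all transcripts.

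\paragraph{The learners.} The learner keeps its state from one block to the next. When $K=\sqrt n$, it ignores the flags, and $\pi_j$ is the point mass at $w_j$. Here $w_1=\theta$ and, with $y_j=x_i+\tau(w_j-x_i)$,
\begin{equation}\label{eq:ogd}
w_{j+1}=\Pi\Big(w_j-\frac{D}{LM\sqrt n}F_j\Big),\qquad F_j=\ell'(\xi(y_j,Z_j)-t_i)\nabla\xi(y_j,Z_j).
\end{equation}

When $K<\sqrt n$, the learner is given the list $\cL$ from the round with budget $2K$. Put
\[
s=8K\log n\ge\log|\cL|,\qquad r=\frac{2S}{\sqrt K}+L\rho\tau D^2,\qquad \beta=\min\Big\{\frac1S,\frac1r\sqrt{\frac{8s}{n}}\Big\},
\]
where $\rho$ is the Lipschitz constant of $\nabla\xi(\cdot,z)$. The learner keeps a weight for each $u\in\cL$, initially $1$, and $\pi_j$ is proportional to these weights. It also keeps a reference point $q_j\in\R^d$, with $q_1=\theta$. With $v_j=\nabla\xi(x_i,Z_j)$, it updates as follows.
\begin{itemize}
\item If $\sigma_j\ne0$, the weights are unchanged and $q_{j+1}=q_j+\sigma_jDv_j/(M\sqrt K)$.
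\item If $\sigma_j=0$, then $q_{j+1}=q_j$. Every $u$ with $|\ip{v_j}{u-q_j}|>MD/\sqrt K$ gets weight zero, and the other weights are multiplied by $e^{-\beta f_j(u)}$.
\end{itemize}
A transcript under which all weights vanish is discarded. The proof shows that at least one transcript survives.

\begin{algo}[List halving]\label{alg:list}
The inputs are $\theta_0\in\Theta$ and $N\ge16$. Let $P$ be the largest integer with $4P\,4^P\le N$. For $p=1,\dots,P$:
\begin{enumerate}
\item Set $n=4^p$ and $H=4\kappa p$. If $\sqrt n<H$, set $\theta_p=\theta_{p-1}$ and go to the next $p$.
\item Perform rounds with budgets $K=\sqrt n,\sqrt n/2,\dots$ for as long as $K\ge H$. Each round starts from $\theta=\theta_{p-1}$.
\item Set $\theta_p=\sel(\cL,n)$, where $\cL$ is the last list, using one shared batch.
\end{enumerate}
Output $\theta_P$.
\end{algo}

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{a:path}--\ref{a:convex} hold, and $\nabla\xi(\cdot,z)$ is $\rho$-Lipschitz for every $z$. Then Algorithm \ref{alg:list} draws at most $N$ samples and, for an absolute constant $C$,
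\[
\E[h(\theta_P)]-h^*\le C\big(\kappa MD+\kappa^2\rho D^2+\kappa^{3/2}B\big)\frac{\log^2N}{\sqrt N}.
\]
In particular, the sample complexity is $O(\epsilon^{-2}\log^4(1/\epsilon))$ in every dimension.
\end{theorem}
\begin{proof} See Section \ref{sec:pf-main}. \end{proof}

\begin{remark}
The loss enters the bound only through $\kappa$ and the range $B$. The theorem therefore covers expectiles of distributions with atoms, and for smooth losses it is uniform in $L_2$. It is a statement about samples: the algorithm performs $\exp(\widetilde O(\sqrt N))$ evaluations of the paths.
\end{remark}

\subsection{A lower bound}
No choice of loss allows a dimension-free rate better than $1/\sqrt N$. The proof adapts a familiar construction from risk-neutral stochastic optimization.

\begin{theorem}\label{thm:lower}
Fix $\ell$ and $\lambda$ as in Section \ref{sec:ubsr}, and fix $M,D>0$. There are constants $t_l,t_u,B,L,\mu$, depending only on $\ell$ and $\lambda$, such that the following holds for all large $N$. For every algorithm that draws at most $N$ samples, some instance with $d=2N$ and linear paths satisfies Assumptions \ref{a:path}--\ref{a:convex} and
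\[
\E[h(\hat\theta)]-h^*\ge\frac{MD}{4\sqrt{2N}}.
\]
\end{theorem}
\begin{proof} See Section \ref{sec:pf-lower}. \end{proof}

These instances satisfy (a) whenever $\ell'$ is locally Lipschitz. So the dependence on $\epsilon$ is optimal in Theorem \ref{thm:sg} under (a), and optimal up to logarithms in Theorem \ref{thm:main}.

\subsection{Comparison to earlier approaches}\label{sec:compare}
\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Result & Additional condition & Samples & Efficient\\
\midrule
\cite[Theorem 6]{hegde} & smooth loss, $d=1$ & $\widetilde O(\epsilon^{-4})$ & yes\\
Multilevel methods \cite{hch,hwch} & squared gradient error $O(1/m)$ & $\widetilde O(\epsilon^{-2})$ & yes\\
Constrained methods \cite{lz,lin} & convex paths & $\widetilde O(\epsilon^{-2})$ & yes\\
\midrule
Theorem \ref{thm:sg}, case (a) & smooth loss or bounded density & $O(\epsilon^{-2})$ & yes\\
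Theorem \ref{thm:sg}, case (b) & weakly convex paths & $\widetilde O(\epsilon^{-3})$ & yes\\
Theorem \ref{thm:main} & smooth paths & $\widetilde O(\epsilon^{-2})$ & no\\
Proposition \ref{prop:none} & none & $O(\epsilon^{-4})$ & no\\
Theorem \ref{thm:lower} & any fixed loss, linear paths & $\Omega(\epsilon^{-2})$ & --\\
\bottomrule
\end{tabular}
\caption{Sample complexity for a convex UBSR objective.}\label{tab}
\end{table}

Table \ref{tab} summarizes the results. For smooth losses, our gain over multilevel methods is logarithmic. The larger gain is for non-smooth losses with non-convex paths, where we know of no earlier dimension-free bound. The gradient estimators required by \cite{hegde,gupte,hwch} need not exist there, by Example \ref{ex:kink}, and the constraint $g\le0$ is not given by a convex function. Smoothing the loss does not repair this directly, because the smoothed risk need not be convex in $\theta$.

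Several ingredients are borrowed. Convex sets with non-convex descriptions were studied by Lasserre \cite{las}. Recursion \eqref{eq:rec} uses online gradient descent \cite{zin}, moves towards the learner's point as in \cite{cut}, and samples on a segment as in \cite{cmo}. The use of weak convexity along a short segment, which leads to the exponent $3$, parallels the analysis of hidden convexity with unbiased subgradients in \cite{fhh}. Enumerating the answers of a guide is in the spirit of sample compression \cite{lw} and of the experts indexed by mistake times in \cite{bps}. Our list learner combines exponential weights \cite{fsch} with the perceptron argument \cite{nov}. What we add is the barrier analysis of the falling level and the halving recursion.

\section{Proof for UBSR estimation}\label{sec:pf-est}
\begin{proof}[Proof of Lemma \ref{lem:est}]
The first claim follows from the definition of $\sel$. Let $\hat g$ be the empirical version of $g$. If $\hat h_m(\theta)>h(\theta)+r$, then $t=h(\theta)+r$ lies in $[t_l,t_u]$ and $\hat g(\theta,t)>0$, whereas $g(\theta,t)\le-\mu r$ by \eqref{eq:slope}. If $\hat h_m(\theta)<h(\theta)-r$, then $t=h(\theta)-r$ lies in $[t_l,t_u]$ and $\hat g(\theta,t)\le0$, whereas $g(\theta,t)\ge\mu r$. The summands of $\hat g$ have range at most $LB$. Hoeffding's inequality and a union bound give the tail bound. Integrating the smaller of this bound and $1$ with respect to $r^2$ gives the moment bound.
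\end{proof}

\section{Proofs for UBSR optimization}\label{sec:pf-opt}
We repeatedly use the following consequence of the non-expansiveness of $\Pi$. If $w^+=\Pi(w-\gamma G)$ and $u\in\Theta$, then
\begin{equation}\label{eq:step}
\ip{G}{w-u}\le\frac{\|w-u\|^2-\|w^+-u\|^2}{2\gamma}+\frac\gamma2\|G\|^2 .
\end{equation}

\subsection{Proof of Lemma \ref{lem:layer}}\label{sec:pf-layer}
Let $\theta_s=\theta+s(\theta^*-\theta)$ for $s\in(0,1]$, and suppress $Z$ in the notation. Convexity of $h$ and \eqref{eq:slope} give the first inequality below, and convexity of $\ell$ gives the second:
\[
-\mu s(h(\theta)-h^*)\ge g(\theta_s,h(\theta))\ge\E\big[\ell'(\xi(\theta)-h(\theta))(\xi(\theta_s)-\xi(\theta))\big].
\]
Divide by $s$ and let $s\downarrow0$. Dominated convergence yields \eqref{eq:exact}.

Now put $a=\Delta/Q(\Delta)$, and note that $t\in[h^*,h(\theta)]\subset[t_l,t_u]$. Under (a), monotonicity of $\ell'$ gives
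\[
\|A(\theta,t)-A(\theta,h(\theta))\|\le M\,\E\big[\ell'(\xi(\theta)-t)-\ell'(\xi(\theta)-h(\theta))\big]\le ML_2a\le\frac{\mu\Delta}{2D}.
\]
The claim follows from \eqref{eq:exact}, since $h(\theta)-h^*\ge\Delta$.

Under (b), let $\bar\ell=\E[\ell'(\xi(\theta)-t)]\ge\mu$. We have $g(\theta,t)\ge0$ and $h(\theta_s)\le t+(1-s)a-s\Delta$. Convexity of $\ell$ and weak convexity of the paths give
\begin{align*}
0=g(\theta_s,h(\theta_s))&\ge g(\theta,t)+\E\big[\ell'(\xi(\theta)-t)\big(\xi(\theta_s)-\xi(\theta)+t-h(\theta_s)\big)\big]\\
&\ge s\ip{A(\theta,t)}{\theta^*-\theta}+\bar\ell\big(s\Delta-(1-s)a-\rho s^2D^2/2\big).
\end{align*}
Choose $s=\min\{1,\Delta/(2\rho D^2)\}$, with $s=1$ if $\rho=0$. Then $\rho sD^2/2\le\Delta/4$. Also $(1-s)a/s\le\Delta/4$: this is trivial if $s=1$, and otherwise follows from $a\le\Delta^2/(8\rho D^2)$. Hence $\ip{A(\theta,t)}{\theta-\theta^*}\ge\bar\ell\Delta/2\ge\mu\Delta/2$. \qed

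\subsection{Proof of Theorem \ref{thm:sg}}\label{sec:pf-sg}
We first show that the iterate stays behind the barrier.

\begin{lemma}\label{lem:barrier}
Under the hypotheses of Theorem \ref{thm:sg}, run \eqref{eq:rec} from fixed $x_0,t_0$ with $h(x_0)\le t_0\le t_u$. With probability at least $1-72\kappa Q(\Delta)e^{-\Lambda/2}$, every $k\le11n$ with $t_k\ge h^*+\Delta$ satisfies $h(x_k)\le t_k+\Delta$.
\end{lemma}

\begin{proof}
Write $Q=Q(\Delta)$ and $a=\Delta/Q$. From \eqref{eq:par} and $\Delta\le MD$,
\begin{equation}\label{eq:rel}
\nu\le S/8,\qquad L\Delta/n=\tau\nu,\qquad \tau(\Lambda+3)S^2/\nu\le\mu a,\qquad \tau S\le\nu .
\end{equation}
In particular $\tau\le1$, so the iterates stay in $\Theta$. Let $k^*$ be the last $k\le11n$ with $t_k\ge h^*+\Delta$. If there is none, there is nothing to prove. The index $k^*$ is deterministic, and $t_k\in[t_l,t_u]$ for $k\le k^*$. Put $V_k=g(x_k,t_k)$, so that $V_0\le0$. Let $\E_k$ denote expectation given the history before $y_k$ and $Z_k$ are drawn.

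\emph{One step.} Let $\psi$ be a differentiable Lipschitz function on $[0,1]$. Then $(\ell\circ\psi)'=\ell'(\psi)\psi'$ almost everywhere. Indeed, both sides vanish where $\psi'=0$, and there are only countably many points at which $\psi'\neq0$ and $\psi$ takes a value at a kink of $\ell$. Integrating along $[x_k,x_{k+1}]$ gives $g(x_{k+1},t_k)-V_k=\tau\E_k\ip{G_k}{w_k-x_k}$. By \eqref{eq:slope} and \eqref{eq:rel}, for $k<k^*$,
\begin{equation}\label{eq:one}
V_{k+1}-V_k\le\tau\E_k\ip{G_k}{w_k-x_k}+\tau\nu\le2\tau S .
\end{equation}

\emph{Drift in the layer.} Call $k<k^*$ critical if $\tau S\le V_k\le\mu a-\tau S$. For such $k$, every $y\in[x_k,x_{k+1}]$ has $0\le g(y,t_k)\le\mu a$, and so $0\le h(y)-t_k\le a$. Lemma \ref{lem:layer} gives $\E_k\ip{G_k}{\theta^*-y_k}\le-4\nu$. Moreover, $\ip{G_k}{y_k-x_k}\le\tau S\le\nu$. For all $k<k^*$, define
\[
\zeta_k=\E_k\ip{G_k}{w_k-\theta^*}-\ip{G_k}{w_k-\theta^*}.
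\]
Split $w_k-x_k=(w_k-\theta^*)+(\theta^*-y_k)+(y_k-x_k)$ in \eqref{eq:one}, and apply \eqref{eq:step} with $\gamma\|G_k\|^2/2\le\nu$. For critical $k$, we obtain
\begin{equation}\label{eq:drift}
V_{k+1}-V_k\le\tau\Big(\frac{\|w_k-\theta^*\|^2-\|w_{k+1}-\theta^*\|^2}{2\gamma}+\zeta_k-\nu\Big).
\end{equation}

\emph{Noise.} Conditionally on the history, $\zeta_k$ is centered and lies in an interval of length $2S$. By Hoeffding's lemma, for each fixed $i_0$ and each sign,
\[
\exp\Big(\frac{2\nu}{S^2}\sum_{k=i_0}^{j-1}(\pm\zeta_k-\nu)\Big),\qquad i_0\le j\le k^*,
\]
is a supermartingale starting at $1$. By the maximal inequality, the sum stays below $\Lambda S^2/(2\nu)$ for all $j$, except with probability $e^{-\Lambda}$.

Apply this to both signs and to every $i_0<k^*$ that is a multiple of $\lceil S^2/\nu^2\rceil$. There are at most $12\kappa Q(\Lambda+3)$ such indices. The total failure probability is at most $24\kappa Q(\Lambda+3)e^{-\Lambda}\le72\kappa Qe^{-\Lambda/2}$. Outside this event, take $i<j\le k^*$ and let $i_0$ be the largest such multiple with $i_0\le i$. Then
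\begin{equation}\label{eq:noise}
\sum_{k=i}^{j-1}(\zeta_k-\nu)=\sum_{k=i_0}^{j-1}(\zeta_k-\nu)+\sum_{k=i_0}^{i-1}(-\zeta_k-\nu)+2\nu(i-i_0)\le\frac{(\Lambda+2)S^2}{\nu}.
\end{equation}

\emph{No crossing.} Suppose \eqref{eq:noise} holds, and that $j\le k^*$ is the first index with $V_j>\mu a-\tau S$. By \eqref{eq:rel} this threshold is positive, so $j\ge1$. Let $i<j$ be the last index with $V_i<\tau S$. Then $V_{i+1}\le3\tau S$ by \eqref{eq:one}, and $i+1,\dots,j-1$ are critical. Sum \eqref{eq:drift} over these indices, and use $D^2/(2\gamma)=S^2/(4\nu)$ and $4S\le S^2/(2\nu)$:
\[
V_j+\tau S\le4\tau S+\tau\Big(\Lambda+\frac94\Big)\frac{S^2}{\nu}\le\tau(\Lambda+3)\frac{S^2}{\nu}\le\mu a .
\]
This contradicts the choice of $j$. So $V_k\le\mu a$ for all $k\le k^*$, and \eqref{eq:slope} gives $h(x_k)\le t_k+a\le t_k+\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sg}]
Say that phase $j$ succeeds if $h(\theta_j)-h^*\le5\Delta_j$. Condition on a history in which all earlier phases succeeded. Then $h(\theta_{j-1})-h^*\le10\Delta_j$, and for $j=1$ this holds because $10\Delta_1=MD$.

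By Lemmas \ref{lem:est} and \ref{lem:barrier}, with probability at least $1-\delta_j$, all thirteen risk estimates of the phase have error at most $\Delta_j$ and the conclusion of Lemma \ref{lem:barrier} holds. In that case $h(x_0)\le t_0\le h^*+12\Delta_j$. If $t_0<h^*+\Delta_j$, then $h(x_0)<h^*+\Delta_j$. Otherwise some $i\in\{0,\dots,11\}$ has $t_{in}=t_0-i\Delta_j\in[h^*+\Delta_j,h^*+2\Delta_j]$, and so $h(x_{in})\le h^*+3\Delta_j$. Selection loses at most $2\Delta_j$, so the phase succeeds. Since $\sum_j\delta_j\le\delta$ and $\Delta_J\le\epsilon/15$, the probability bound follows.

For the expectation, let $\cE_i$ be the largest estimation error in the selection step of phase $i$. Lemma \ref{lem:est} gives $\E[\cE_i^2]\le\Delta_i^2$. The list contains $\theta_{i-1}$, so $h(\theta_i)\le h(\theta_{i-1})+2\cE_i$ always. If $j$ is the first phase to fail, then
\[
h(\theta_J)-h^*\le10\Delta_j+2\sum_{i\ge j}\cE_i .
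\]
The right side has $L^2$ norm at most $14\Delta_j$, and the event has probability at most $\delta_j$. By the Cauchy--Schwarz inequality,
\[
\E[h(\theta_J)]-h^*\le5\Delta_J+14\sum_{j=1}^J\sqrt{\delta_j}\,\Delta_j\le12\Delta_J\le\epsilon .
\]

Phase $j$ draws at most $11n+13m_j$ samples, with $n$ given by \eqref{eq:par}. We have $\Delta_j\ge2^{J-j}\epsilon/30$, $Q(\Delta_j)\le30Q(\epsilon)$ and $\log(1/\delta_j)=\log(1/\delta)+(J-j+1)\log16$. So, up to an absolute constant, phase $j$ costs at most $(J-j+1)4^{j-J}$ times the stated bound. These factors have a bounded sum.
\end{proof}

\subsection{Proof of Proposition \ref{prop:none}}\label{sec:pf-none}
Draw $Z_1,\dots,Z_n$ and fix $w_1\in\Theta$. For each $b\in\{0,1\}^n$, run
\[
w_{j+1}=\Pi\Big(w_j-\frac{D}{M\sqrt n}\,b_j\nabla\xi(w_j,Z_j)\Big)
\]
and put $\frac1n\sum_{j=1}^nw_j$ in the list $\cL$. Output $\sel(\cL,n^2)$, using a shared batch.

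For the analysis, choose the bits sequentially, with $b_j=1$ with probability $\ell'(\xi(w_j,Z_j)-h(w_j))/L$. Then $b_j\nabla\xi(w_j,Z_j)$ has conditional mean $A(w_j,h(w_j))/L$. Summing \eqref{eq:step} and using \eqref{eq:exact} gives $\E\sum_j(h(w_j)-h^*)\le\kappa MD\sqrt n$. The average of this run belongs to $\cL$, so convexity gives $\E[\min_{\cL}h]-h^*\le\kappa MD/\sqrt n$. By Lemma \ref{lem:est} with $|\cL|\le2^n$, selection adds at most $3\kappa B/\sqrt n$ in expectation. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pf-main}
Fix a round and condition on everything before it. Define the comparator $u^*$ to be $\theta^*$ if $K=\sqrt n$, and a minimizer of $h$ on the input list $\cL$ otherwise. The \emph{truthful transcript} is built during the run by three rules:
\begin{itemize}
\item $t_i$ is the smallest grid point with $t_i\ge h(x_i)$.
\item $b_i=1$ exactly when $h(x_i+\tau(u_i-x_i))<h(x_i)$.
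\item $\sigma_j$ is the sign of $\ip{v_j}{u^*-q_j}$ if this number exceeds $MD/\sqrt K$ in absolute value, and is $0$ otherwise. If $K=\sqrt n$, all flags are $0$.
\end{itemize}
These rules use no future sample or seed. Lemma \ref{lem:regret} shows that they raise at most $K$ flags and that $u^*$ keeps a positive weight. The algorithm tries all transcripts on the same samples and seeds. Hence, for every outcome, the endpoint of the truthful run belongs to the output list. We write $\pi(f)$ for the mean of $f$ under $\pi$.

\begin{lemma}\label{lem:regret}
The truthful transcript has at most $K$ nonzero flags and is not discarded. For every outcome and every $n'\le n$, its run satisfies $\sum_{j\le n'}(\pi_j(f_j)-f_j(u^*))\le R_K$, where
\[
R_K=\begin{cases}S\sqrt n+nL\rho\tau D^2/2,&K=\sqrt n,\\ S(s+K)+r\sqrt{sn/2},&K<\sqrt n.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $K=\sqrt n$. Convexity of $\ell$ and smoothness of the paths give
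\[
f_j(w_j)-f_j(u^*)\le\ip{F_j}{w_j-u^*}+L\rho\tau D^2/2 .
\]
Since $\|F_j\|\le LM$, summing \eqref{eq:step} along \eqref{eq:ogd} proves the claim.

Let $K<\sqrt n$. The Lipschitz bounds, and a first-order expansion of $\xi(\cdot,Z_j)$ at $x_i$, show that for all $u,u'\in\Theta$,
\begin{equation}\label{eq:range}
|f_j(u)-f_j(u')|\le\min\big\{S,\ L|\ip{v_j}{u-u'}|+L\rho\tau D^2\big\}.
\end{equation}
At a flagged step,
\[
\|q_{j+1}-u^*\|^2\le\|q_j-u^*\|^2-\frac{2D}{M\sqrt K}\cdot\frac{MD}{\sqrt K}+\frac{D^2}{K}=\|q_j-u^*\|^2-\frac{D^2}{K}.
\]
As $\|q_1-u^*\|\le D$, there are at most $K$ flagged steps. They contribute at most $KS$ to the regret.

At an unflagged step, $u^*$ is not removed. Let $\omega_j<1$ be the $\pi_j$-mass that is removed, and let $\pi_j'$ be $\pi_j$ conditioned on the remaining points. By \eqref{eq:range}, $f_j$ has range at most $r$ on these points, and
\begin{equation}\label{eq:removed}
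\pi_j(f_j)\le\pi_j'(f_j)+S\omega_j .
\end{equation}
By Hoeffding's lemma, the logarithm of the total weight changes by
\[
\log(1-\omega_j)+\log\pi'_j(e^{-\beta f_j})\le-\omega_j-\beta\pi_j'(f_j)+\beta^2r^2/8 .
\]
The total weight starts at $|\cL|\le e^s$ and is never less than the weight of $u^*$. With sums taken over the unflagged $j\le n'$, it follows that
\[
\beta\sum\big(\pi_j'(f_j)-f_j(u^*)\big)+\sum\omega_j\le s+n\beta^2r^2/8 .
\]
Since $S\le1/\beta$, \eqref{eq:removed} bounds the regret of the unflagged steps by $s/\beta+n\beta r^2/8$. By the choice of $\beta$, this is at most $Ss+r\sqrt{sn/2}$.
\end{proof}

The next lemma converts regret into a bound on the risk. Rejecting uphill moves matters here, because the slope relating $g$ to $h$ may differ from point to point.

\begin{lemma}\label{lem:round}
The output list $\cL'$ of a round started from $\theta$ satisfies
\[
\E\big[\min_{\cL'}h\big]\le h(u^*)+\frac{R_K}{\mu n}+\frac{h(\theta)-h^*+B/n}{4p}.
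\]
\end{lemma}

\begin{proof}
Consider the truthful run. The numbers $\Gamma_i=\max\{h(x_i)-h(u^*),0\}$ are non-increasing. Let $I_i$ be the indicator of $\Gamma_i>0$. It is known at the start of block $i$, and the blocks with $I_i=1$ form an initial segment. Put
\[
\varphi_i(u)=g(x_i+\tau(u-x_i),t_i)/\tau .
\]
For $j$ in block $i$, the sample $Z_j$ is independent of $(x_i,t_i,\pi_j)$. So $\pi_j(f_j)-f_j(u^*)$ has conditional mean $\pi_j(\varphi_i)-\varphi_i(u^*)$. The point $u_i$ is drawn from the average of these $\pi_j$ with an independent seed. Applying Lemma \ref{lem:regret} to the initial segment and taking expectations, we get
\begin{equation}\label{eq:blocks}
\E\sum_{i=1}^KI_i\big(\varphi_i(u_i)-\varphi_i(u^*)\big)\le\frac{KR_K}{n}.
\end{equation}

If $I_i=1$, convexity gives $h(x_i+\tau(u^*-x_i))\le t_i-\tau\Gamma_i$. Hence $\varphi_i(u^*)\le-\mu\Gamma_i$ by \eqref{eq:slope}.

Next, let $y=x_i+\tau(u_i-x_i)$. We have $h(x_{i+1})=\min\{h(x_i),h(y)\}\le t_i$, and the grid spacing is at most $B/n^2$. So \eqref{eq:slope} gives
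\[
\tau\varphi_i(u_i)\ge-L\max\{t_i-h(y),0\}\ge-L\big(h(x_i)-h(x_{i+1})+B/n^2\big).
\]
The last expression is non-positive, so it is also a lower bound for $\tau I_i\varphi_i(u_i)$. Substituting both bounds in \eqref{eq:blocks} and telescoping,
\[
\mu K\,\E[\Gamma_{K+1}]\le\mu\,\E\sum_{i=1}^K\Gamma_i\le\frac{KR_K}{n}+\frac L\tau\Big(h(\theta)-h^*+\frac{KB}{n^2}\Big).
\]
Divide by $\mu K$, and use $\tau K=4\kappa p$, $K\le n$ and $x_{K+1}\in\cL'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $W=\kappa MD+\kappa^2\rho D^2+\kappa^{3/2}B$, and let $C_1,C_2,\dots$ be absolute constants. Consider a stage $p$ that is not skipped. It has at most $p$ rounds. For the first round,
\[
\frac{R_{\sqrt n}}{\mu n}=\frac{\kappa(MD+\rho D^2H/2)}{\sqrt n}.
\]
For a later round, $\sqrt{sn/2}=2\sqrt{Kn\log n}$, and so
\[
\frac{R_K}{\mu n}\le\kappa\Big(\frac{9MDK\log n}{n}+4MD\sqrt{\frac{\log n}{n}}+2\rho D^2H\sqrt{\frac{\log n}{Kn}}\Big).
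\]
The later budgets satisfy $\sum K\le\sqrt n$ and $\sum K^{-1/2}\le4/\sqrt H$. Since $\log n\le2p$ and $H=4\kappa p$, the sum over all rounds satisfies
\[
\sum_K\frac{R_K}{\mu n}\le C_1\frac{\kappa MD\,p^{3/2}+\kappa^2\rho D^2p}{\sqrt n}.
\]
The last budget is less than $2H$, so the last list has at most $n^{8H}$ points. By Lemma \ref{lem:est}, selection loses at most $C_2\kappa^{3/2}Bp/\sqrt n$ in expectation.

The first comparator is $\theta^*$, and each later comparator is the best point of the preceding list. We may therefore chain the bounds of Lemma \ref{lem:round} over the rounds. With $e_p=\E[h(\theta_p)]-h^*$, this gives
\begin{equation}\label{eq:stage}
e_p\le\tfrac14e_{p-1}+C_3Wp^{3/2}2^{-p}.
\end{equation}
In a skipped stage, $e_p\le MD\le4\kappa MD\,p\,2^{-p}$, so \eqref{eq:stage} holds there too if we take $C_3\ge4$. Unrolling,
\[
e_P\le4^{-P}MD+2C_3WP^{3/2}2^{-P}.
\]
The algorithm draws at most $\sum_{p\le P}(p+1)4^p\le4P\,4^P\le N$ samples. Maximality of $P$ gives $4^P>N/(16(P+1))$, and $P\le\log N$. Hence $e_P\le C_4W\log^2N/\sqrt N$.
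\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pf-lower}
Since $\lambda$ is interior to the range of $\ell$, there is a unique $c$ with $\ell(c)=\lambda$, and there is $c_0>0$ with $\ell'(c-2c_0)>0$. Set
\[
t_l=-c-c_0,\quad t_u=-c+c_0,\quad B=4c_0,\quad \mu=\ell'(c-2c_0),\quad L=\ell'(c+2c_0).
\]
Let $d=2N$, $a=D/(2\sqrt d)$ and $\Theta=[-a,a]^d$. For $\sigma\in\{-1,1\}^d$, let $Z$ be uniform on the signed coordinate vectors $\sigma_1\mathbf e_1,\dots,\sigma_d\mathbf e_d$, and let $\xi(\theta,Z)=M\ip{\theta}{Z}$. Assumptions \ref{a:path} and \ref{a:slope} hold once $Ma<c_0$. Assumption \ref{a:convex} holds because the paths are linear and $\sr$ is convex.

At $\theta=-a\sigma$ we have $\xi\equiv-Ma$, so $h^*\le-Ma-c$. For any $\theta$, Jensen's inequality gives $\ell(\E[\xi(\theta,Z)]-h(\theta))\le\lambda$, that is, $h(\theta)\ge\E[\xi(\theta,Z)]-c$. Therefore
\[
h(\theta)-h^*\ge\frac Md\sum_{i=1}^d(a+\sigma_i\theta_i),
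\]
and every term of the sum is non-negative. Draw $\sigma$ uniformly at random. At least $d/2$ coordinates do not appear in the sample. Given the sample and the algorithm's randomness, their signs are still uniform, so each contributes $a$ in expectation. The average error over $\sigma$ is thus at least $Ma/2=MD/(4\sqrt{2N})$, and some $\sigma$ has at least this error. \qed

\section{Concluding Remarks and Future Work}\label{sec:end}
For smooth sample paths, minimizing a convex UBSR objective takes $\widetilde\Theta(\epsilon^{-2})$ samples in the dimension-free sense, whether or not the loss is smooth. For smooth losses or bounded densities, an efficient scheme attains $O(\epsilon^{-2})$ with no logarithmic factor.

Three questions remain open. First, we do not know whether the rate of Theorem \ref{thm:main} is attainable in polynomial time; our efficient bound in that setting is $\widetilde O(\epsilon^{-3})$. Second, under Assumptions \ref{a:path}--\ref{a:convex} alone, we only place the exponent of $1/\epsilon$ between $2$ and $4$. Third, we do not know whether any logarithmic factor in Theorem \ref{thm:main} is necessary, or what the best dependence on $\kappa$ is.

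\end{document}
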